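# Stein's phenomenon for quantum error regions: the expected volume that can be saved at every state under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest error region for quantum state tomography is the confidence ellipsoid of linear inversion with its unphysical part cut away. We ask by what factor its expected volume can be reduced at all true states simultaneously, at the same confidence level. We answer this for large dimension $d$ and Gaussian noise with known covariance, of order $1/n$ in every direction, where $d^2\log^2 d\le n\le d^4/\log^2 d$. The best possible factor is
$$\exp\big[-\Theta\big(\min\{n/d,\ d^{8/5},\ d^5/n\}\big)\big].$$
In particular, it is $\exp[-\Theta(d^{8/5})]$ for $n\asymp d^3$, where linear inversion has constant error in trace norm. The rate is attained by an explicit region, which examines the residual in the eigenbasis of each candidate state. In contrast, the truncated ellipsoid cannot be improved at all if volumes are compared separately for each data set.

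## 1. Introduction

A confidence region for a quantum state loses no coverage when the matrices with negative eigenvalues are removed from it. Suess, Rudnicki, Maciel and Gross [1] applied this operation to the Gaussian confidence ellipsoid. They proved that deciding whether anything is removed is NP-hard.

Their work leaves open whether the truncated ellipsoid is a good region. They show that truncation preserves admissibility. However, the ellipsoid one starts from is inadmissible in three or more dimensions, by Stein's phenomenon, so this lemma does not apply to it.

It is not obvious which way truncation acts. Stein's phenomenon relies on an unbounded parameter space, and the set of states is compact. On the other hand, positivity of the true state restricts the data one is likely to see, and the cut makes no use of this.

Here we ask: *by what factor can the expected volume of the truncated ellipsoid be reduced at every state at once?* Such an improvement requires no prior and no guess about the state.

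Like [1], we work in the Gaussian approximation. We assume that the covariance is known, has bounded condition number, and has eigenvalues of order $1/n$. For a fixed confidence level and large $d$, the answer is $e^{-\Theta(\Gamma)}$, with $\Gamma$ as follows.

| Range of $n$ | $\Gamma$ | What prevents a larger saving |
|---|---|---|
| $d^2\log^2d\le n\le d^{13/5}$ | $n/d$ | the maximally mixed state |
| $d^{13/5}\le n\le d^{17/5}$ | $d^{8/5}$ | a depolarized pure state |
| $d^{17/5}\le n\le d^4/\log^2d$ | $d^5/n$ | an ensemble of full-rank states |

After reviewing earlier work, we state the problem in Section 2. Section 3 presents the improved region and the matching limit on improvements. The proofs of both are in the appendices.

### 1.1. State of the art

Without constraints, the inadmissibility of the usual ellipsoid was suggested by Stein and proved by Brown and Joshi. Explicit improvements are due to Hwang and Casella and to Tseng and Brown, among others; see the survey [2]. Like Tseng and Brown [3], we change the test applied to each candidate parameter. Their volume comparisons concern the whole Euclidean space and need not survive truncation.

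Pratt [4] related expected volume to the power of tests. Evans, Hansen and Stark [5] used this relation to characterize the regions of minimax expected volume on restricted parameter spaces, with explicit solutions in one dimension.

For tomography, Blume-Kohout [6] identified the regions that minimize the expected volume averaged over a prior. He also argued heuristically that likelihood-ratio regions are nearly minimax. Regions that are optimal in the Bayesian sense appear in [7]. Further confidence regions are constructed in [8–10], and several constructions are compared in [11]. For point estimation, maximum-likelihood tomography is known to be inadmissible [12]. The spectrum of the noise was used to assess small eigenvalues in [13], an idea related to our third test below.

An optimal average or worst case does not imply an improvement at every state. We know of no earlier result that gives such an improvement over the truncated ellipsoid on quantum state space, or that determines its possible size.

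## 2. Truncated ellipsoids

### 2.1. The model

Let $\mathcal S^+$ be the set of $d\times d$ density matrices, which has dimension $N=d^2-1$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Hilbert–Schmidt inner product and norm, and $\mathrm{Vol}$ for the associated flat volume.

The linear inversion estimate of the true state $\varrho_0\in\mathcal S^+$ is modelled as
$$\hat\varrho=\varrho_0+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad \frac1n\le\Sigma\le\frac Ln. \tag{1}$$
Here $\Sigma$ is a known operator on the traceless Hermitian matrices, and $L\ge1$ is fixed. For a 2-design measurement on a highly mixed state, $n$ is essentially the number of copies.

A *confidence region with coverage* $\alpha\in(0,1)$ is a jointly measurable assignment $\hat\varrho\mapsto\mathcal C(\hat\varrho)\subset\mathcal S^+$ such that $\mathbb P_\varrho(\varrho\in\mathcal C(\hat\varrho))\ge\alpha$ for every $\varrho\in\mathcal S^+$.

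Put $\|H\|_\Sigma^2=\langle H,\Sigma^{-1}H\rangle$, and let $R_\alpha$ be the $\alpha$-quantile of $\chi^2_N$. The truncated ellipsoid is
$$\mathcal C^\cap(\hat\varrho)=\{\varrho\in\mathcal S^+:\|\hat\varrho-\varrho\|_\Sigma^2\le R_\alpha\}.$$
Its coverage equals $\alpha$ at every state.

### 2.2. Two notions of optimality

Joshi [14] distinguished *weak* admissibility, which compares volumes for almost every data set, from *strong* admissibility, which compares expected volumes. Regions that differ on a null set are identified. The truncation lemma of [1] concerns the weak notion. For that notion, the standard Bayes argument shows that compactness removes Stein's phenomenon.

**Lemma 1.** *If $\mathcal C$ has coverage $\alpha$ and $\mathrm{Vol}\,\mathcal C(\hat\varrho)\le\mathrm{Vol}\,\mathcal C^\cap(\hat\varrho)$ for almost all $\hat\varrho$, then $\mathcal C=\mathcal C^\cap$ up to a null set.*

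*Proof.* Let $\delta(\hat\varrho,\varrho)$ be the indicator of $\mathcal C$ minus that of $\mathcal C^\cap$. It is integrable because $\mathcal S^+$ has finite volume. Let $\varphi=\varphi(\hat\varrho-\varrho)$ be the noise density, and let $\varphi_*$ be its value on the boundary of the ellipsoid.

The hypotheses give $\iint\delta\varphi\ge0$ and $\iint\delta\varphi_*\le0$. Since $\delta\,(\varphi-\varphi_*)=-|\delta|\,|\varphi-\varphi_*|$, we get $\delta=0$ almost everywhere. ∎

We therefore turn to the expected volume, which by Fubini's theorem is [4]
$$\overline V(\mathcal C,\varrho_0)=\mathbb E_{\varrho_0}\mathrm{Vol}\,\mathcal C(\hat\varrho)=\int_{\mathcal S^+}\mathbb P_{\varrho_0}\big(\varrho\in\mathcal C(\hat\varrho)\big)\,\mathrm d\varrho .$$

**Problem 1.** Determine
$$Q=\inf_{\mathcal C}\ \sup_{\varrho_0\in\mathcal S^+}\frac{\overline V(\mathcal C,\varrho_0)}{\overline V(\mathcal C^\cap,\varrho_0)},$$
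where $\mathcal C$ ranges over all confidence regions with coverage $\alpha$.

From now on we assume
$$d^2\log^2d\le n\le d^4/\log^2d, \tag{2}$$
and we set
$$\Gamma=\min\{n/d,\ d^{8/5},\ d^5/n\}.$$

## 3. Uniform improvements

### 3.1. A smaller region

For a candidate state $\varrho$, let $|1\rangle,\dots,|d\rangle$ be its eigenvectors in order of increasing eigenvalue. Degeneracies are resolved by any fixed measurable rule. Put
$$\Pi_k=\sum_{i\le k}|i\rangle\langle i|,\qquad \nu_k=\big(\tfrac12\,\mathbb E|\Pi_kZ\Pi_k|^2\big)^{1/2}.$$
We write $H_-$ for the negative part of a Hermitian matrix $H$.

**Definition 1.** The region $\mathcal C^*(\hat\varrho)$ consists of the states $\varrho\in\mathcal S^+$ that pass three tests:

- **(T1)** $\|\hat\varrho-\varrho\|_\Sigma^2\le R_\alpha+1$;
- **(T2)** $\sum_{i=1}^d\langle i|\,\Sigma^{-1}(\hat\varrho-\varrho)\,|i\rangle^2\le 2dn$;
- **(T3)** $\big|(\Pi_k(\hat\varrho-\varrho)\Pi_k)_-\big|\ge\nu_k-(\log d)/\sqrt n$ for all $k=1,\dots,d$.

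Test (T2) checks that the eigenvalues of the candidate fit the data. Test (T3) checks that, where the candidate is small, the residual is as negative as noise should be. Membership can be tested with $d+1$ diagonalizations and polynomially many arithmetic operations.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $L\ge1$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and under (1) and (2), the region $\mathcal C^*$ has coverage $\alpha$ and*
$$\overline V(\mathcal C^*,\varrho_0)\le e^{-c\Gamma}\,\overline V(\mathcal C^\cap,\varrho_0)\qquad\text{for every }\varrho_0\in\mathcal S^+ .$$

In this range the truncated ellipsoid is thus weakly admissible but not strongly admissible. The saving also outweighs any fixed change of confidence level, and it extends to the likelihood-ratio regions of [6].

**Corollary 1.** *Under the same assumptions, and with adjusted $c$ and $d_0$, Theorem 1 remains true when $\mathcal C^\cap$ is replaced by either of the following:*

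*(a) the truncated ellipsoid at any other fixed level $\alpha'\in(0,1)$;*

*(b) any likelihood-ratio region with constant threshold and coverage $\alpha$, provided that $n\ge9Ld^3$.*

Both statements are proved in Appendix B. We outline the argument in units where the noise has variance of order one. Two numbers govern it. One is the logarithmic derivative $\kappa$ of the expected volume of $\mathcal C^\cap$ with respect to the squared radius. The other is $s$, where $s\sqrt d$ is the median eigenvalue of the candidate.

1. If $\kappa\gg s$, most candidates are far from the true state. Such a candidate passes (T1) only if the noise is unusually small. Since the true state is positive, (T3) detects this. The exponent gained is of order $\kappa^2d^2$.
2. If $\kappa\lesssim s\ll1$, the lower eigenvectors of a candidate can be rotated at little cost in (T1). Few rotations pass (T2). The exponent gained is of order $s^2d^2$.
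3. If both numbers are very small, moving weight into the small eigenvalues greatly increases the available volume. Test (T2) makes the cost of this move quadratic, which permits exponents up to order $d/(\kappa s^2)$.
4. If $s\gtrsim1$, either there are enough small eigenvalues for (T3), or the spectrum has room to spread towards zero.

The first three exponents meet at $\kappa=s=d^{-1/5}$, where each equals $d^{8/5}$.

### 3.2. No region does better

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $L\ge1$. There are $C$ and $d_0$ such that, for $d\ge d_0$ and under (1) and (2), every confidence region $\mathcal C$ with coverage $\alpha$ satisfies*
$$\overline V(\mathcal C,\varrho_0)\ge e^{-C\Gamma}\,\overline V(\mathcal C^\cap,\varrho_0)\qquad\text{for some }\varrho_0\in\mathcal S^+ .$$
*Together with Theorem 1, this gives $Q=e^{-\Theta(\Gamma)}$.*

The proof is in Appendix C. For $n\asymp d^3$ a single state obstructs all regions, namely a pure state mixed with a fraction of order $d^{-1/5}$ of white noise. Even a region designed for this one state cannot save more than a factor $\exp[-O(d^{8/5})]$ there.

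## 4. Conclusion & Outlook

Discarding unphysical candidates does not exhaust the information contained in positivity. Under (1) and (2), two further tests reduce the expected volume by $e^{-\Theta(\Gamma)}$ or more at every state, and the order of this uniform exponent is optimal.

The result also has a reassuring side. In terms of linear size, that is, the $N$-th root of the expected volume, the best uniform factor at $n\asymp d^3$ is only $1-\Theta(d^{-2/5})$.

Our statements are asymptotic, and the constants are not optimized. They concern expected volume, which can be dominated by rare data, and they make no claim about typical volume or diameter. It remains to treat values of $n$ outside (2), multinomial data, and badly conditioned measurements such as local Pauli bases. We also do not know whether the optimal rate can be attained by convex regions.

## Appendix A. Conventions and standard facts

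Multiply all matrices by $T=\sqrt n$, and write $\theta=T\varrho$, $X=T\hat\varrho$ and $K=T\mathcal S^+$. We keep the names $Z$, $\Sigma$ and $\nu_k$ for the rescaled quantities. Then $1\le\Sigma\le L$, so
$$|H|^2/L\le\|H\|_\Sigma^2\le|H|^2 .$$
The right-hand sides of (T2) and (T3) become $2d$ and $\nu_k-\log d$.

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and $L$. The dimension $d$ is always large enough in terms of these. By (2) we have $\Gamma\ge d\log^2d$, so terms $O(d\log d)$ are $o(\Gamma)$.

**(F1) The flat measure** [15]. Let $\Lambda=\{0\le\lambda_1\le\dots\le\lambda_d:\sum_i\lambda_i=T\}$. In the coordinates $\theta=U\,\mathrm{diag}(\lambda)\,U^\dagger$, the volume on $K$ is proportional to $e^{S(\lambda)}\,\mathrm d\lambda\,\mathrm dU$. Here $\mathrm dU$ is Haar measure, and
$$S(\lambda)=2\sum_{i<j}\log(\lambda_j-\lambda_i)$$
is concave. Degenerate spectra have measure zero and are ignored in volume estimates. The mean of $|\varrho|^2$ over $\mathcal S^+$ is $2d/(d^2+1)\le 2/d$.

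**(F2) The $\chi^2$ law.** By the central limit theorem, $R_\alpha=N+O(d)$. By Stirling's formula, the density of $\chi_N^2$ at $N(1-y)$ is at least $(c/d)\,e^{-Ny^2/2}$ for $|y|\le1/2$.

**(F3) Gaussian concentration** [16]. Consider a standard Gaussian vector with any mean, possibly conditioned on a convex set. Every $\ell$-Lipschitz function $F$ of it has variance at most $\ell^2$ and satisfies $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/2\ell^2}$.

**(F4) Haar concentration** [17]. If $F$ is $\ell$-Lipschitz on $U(m)$ in the Hilbert–Schmidt metric, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-cmt^2/\ell^2}$.

**(F5) Operator norm.** A standard Gaussian traceless Hermitian matrix has operator norm at most $3\sqrt d$ with probability at least $1-e^{-cd}$ [18]. By Anderson's inequality [19], $\|Z\|_\infty\le3\sqrt{Ld}$ holds with at least the same probability.

**(F6) Change of measure.** Every region with coverage $\alpha$ satisfies
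$$\mathbb P_{\theta_0}(\theta\in\mathcal C(X))\ge\alpha^2e^{-\|\theta-\theta_0\|_\Sigma^2}\qquad(\theta\in K).$$
This follows from Cauchy–Schwarz, because $\mathrm d\mathbb P_\theta/\mathrm d\mathbb P_{\theta_0}$ has second moment $e^{\|\theta-\theta_0\|_\Sigma^2}$ under $\mathbb P_{\theta_0}$.

## Appendix B. Proof of Theorem 1 and Corollary 1

### B.1. Coverage

Fix a candidate $\theta$ and define
$$f_k(Y)=\big|(\Pi_k(\Sigma^{1/2}Y)\Pi_k)_-\big| .$$
This is the distance of a linear image of $Y$ from the positive semidefinite cone. Hence $f_k$ is subadditive, positively homogeneous and $\sqrt L$-Lipschitz.

For a standard Gaussian $G$, the symmetry $G\to-G$ gives $\mathbb Ef_k(G)^2=\nu_k^2$. Since $\mathbb E|\Pi_kG\Pi_k|^2=k^2-k/d$, we have
$$k/2\le\nu_k\le\sqrt L\,k .$$

Suppose that $\theta$ is the true state.

- By (F2), test (T1) is passed with probability at least $\alpha+c/d$.
- The diagonal of $\Sigma^{-1}Z$ is a centred Gaussian vector in $\mathbb R^d$ with covariance at most $1$. So (T2) fails with probability at most $e^{-cd}$.
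- By (F3), $\mathbb Ef_k(G)\ge\nu_k-\sqrt L$. So (T3) fails with probability at most $d\,e^{-c\log^2d}$.

The last two probabilities are $o(1/d)$, which proves coverage $\alpha$.

### B.2. Five lemmas

Fix the true state $\theta_0\in K$. All probabilities involving $X$ now refer to it. Put
$$V(R)=\int_K\mathbb P(\|X-\theta\|_\Sigma^2\le R)\,\mathrm d\theta,\qquad w(A)=\int_A\mathbb P(\theta\in\mathcal C^*(X))\,\mathrm d\theta,$$
and let $R_1=R_\alpha+1$ and $V_1=V(R_1)$.

**Lemma 2.** *The function $V(R)/R^N$ is nonincreasing. There is $\kappa\in[0,2]$, depending on $\theta_0$, such that*
$$V(R)\le e^{\kappa(R-R_1)}V_1\qquad\text{for all }R>0, \tag{3}$$
$$\mathrm{Vol}\{\theta\in K:\|\theta-\theta_0\|_\Sigma^2\le\kappa N/16\}\le Cd\,e^{-3\kappa^2N/64}\,V_1. \tag{4}$$

*Proof.* $V(R)$ is the integral of the noise density $\varphi(x-\theta_0)$ over the set $\{(x,\theta):\theta\in K,\ \|x-\theta\|_\Sigma^2\le R\}$. Contract both $x$ and $\theta$ towards $\theta_0$ by a factor $\sqrt t\le1$. This maps the domain for $R$ into the domain for $tR$, has Jacobian $t^N$, and does not decrease $\varphi$. Hence $V(tR)\ge t^NV(R)$.

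The integrand, including the indicator of the domain, is log-concave in $(x,\theta,R)$. Marginals of log-concave functions are log-concave [20], so $\log V$ is concave. Let $\kappa$ be its right derivative at $R_1$. Then (3) holds, and $0\le\kappa\le N/R_1\le2$.

Let $u=\kappa N/16$ and suppose $\|\theta-\theta_0\|_\Sigma^2\le u$. If $\|Z\|_\Sigma^2\le R_1-2u$ and $\langle Z,\Sigma^{-1}(\theta_0-\theta)\rangle\le0$, then $\|X-\theta\|_\Sigma^2\le R_1-u$. By symmetry and (F2), this event has probability at least $(c/d)e^{-4u^2/N}$. The volume in (4) is therefore at most $Cd\,e^{4u^2/N}V(R_1-u)$. Now apply (3). ∎

In particular $V_1\le e^2V(R_\alpha)$. It thus suffices to prove $w(K)\le e^{-c\Gamma}V_1$.

The next lemma analyses (T3). It is the step that uses the sign of the true state.

**Lemma 3.** *Let $0<\xi\le1$ and $1\le k\le d$ with $\xi k\ge d^{1/4}$. Suppose that $\theta\in K$ satisfies $\|\theta-\theta_0\|_\Sigma^2\ge\xi N$ and $\lambda_k(\theta)\le\xi\sqrt k/32$. Then*
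$$\mathbb P(\theta\in\mathcal C^*(X))\le e^{-c\xi^2k^2}\,\mathbb P(\|X-\theta\|_\Sigma^2\le R_1).$$

*Proof.* Write $Y=\Sigma^{-1/2}(X-\theta)=G+\Delta$, where $\Delta=\Sigma^{-1/2}(\theta_0-\theta)$. Let $\mathbb E'$ denote expectation conditioned on $|Y|^2\le R_1$. Decompose $Y=y\,\Delta/|\Delta|+Y_\perp$. The conditional density is proportional to $e^{-|Y|^2/2+|\Delta|y}$ on a ball, so the law of $Y_\perp$ is rotation invariant. Put $q=\mathbb E'y/|\Delta|$.

Let $z$ be a coordinate of $Y_\perp$. The vector field $y\partial_z-z\partial_y$ is divergence free and tangent to spheres. Apply it to $z$ times the density and integrate over the ball. This gives $\mathbb E'y=|\Delta|\,\mathbb E'z^2$. Hence $q\ge0$ and $\mathbb E'|Y_\perp|^2=(N-1)q$. It follows that
$$(N-1)q+q^2\xi N\le\mathbb E'|Y|^2\le R_1=N+O(d).$$
Since $\xi\ge d^{-3/4}$, this forces $q\le1-\xi/4$.

By subadditivity,
$$f_k(Y)\le qf_k(\Delta)+\sqrt L\,|y-\mathbb E'y|+f_k(Y_\perp).$$
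We bound the three terms in turn. Because $\Pi_k\theta_0\Pi_k\ge0$,
$$f_k(\Delta)\le|\Pi_k\theta\Pi_k|\le\sqrt k\,\lambda_k\le\xi k/32 .$$
The second term has mean at most $\sqrt L$ by (F3).

For the third term, let $G_\perp$ be the part of an unconditioned standard Gaussian orthogonal to $\Delta$. Jensen's inequality gives $\mathbb Ef_k(G_\perp)\le\mathbb Ef_k(G)\le\nu_k$, and (F3) gives $\mathbb E|G_\perp|\ge\sqrt{N-2}$. By rotation invariance and homogeneity,
$$\mathbb E'f_k(Y_\perp)=\frac{\mathbb E'|Y_\perp|}{\mathbb E|G_\perp|}\,\mathbb Ef_k(G_\perp)\le(1-\xi/8)\,\nu_k+O(1).$$

Using $\nu_k\ge k/2$, we obtain $\mathbb E'f_k(Y)\le\nu_k-\xi k/32+O(1)$. To pass (T3), $f_k(Y)$ must exceed its conditional mean by at least $\xi k/64$. The claim follows from (F3). ∎

The next lemma shows that a set of candidates contributes little if their spectra can be moved cheaply to a place of higher density.

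**Lemma 4.** *Suppose that the spectrum $\lambda$ of every $\theta\in A$ admits some $\tilde\lambda\in\Lambda$ with $|\tilde\lambda-\lambda|\le D$ and $S(\tilde\lambda)\ge S(\lambda)+g$. Then*
$$w(A)\le\exp\big(-g+2\kappa D^2+O(d\log d)\big)\,V_1 .$$

*Proof.* Use (F1), and fix $X$ and $U$. Suppose that $U\,\mathrm{diag}(\lambda)\,U^\dagger\in A\cap\mathcal C^*(X)$. Consider the set
$$(1-d^{-2})\tilde\lambda+d^{-2}\Lambda\subset\Lambda,$$
which has volume $d^{-2(d-1)}\mathrm{Vol}\,\Lambda$.

Every gap of a point $\lambda'$ in this set is at least $1-d^{-2}$ times the corresponding gap of $\tilde\lambda$. Hence $S(\lambda')\ge S(\lambda)+g-2$. Also $|\lambda'-\lambda|\le D+2$, because $T\le d^2$. Expanding the square and using (T1) and (T2),
$$\|X-U\,\mathrm{diag}(\lambda')\,U^\dagger\|_\Sigma^2\le R_1+2\sqrt{2d}\,(D+2)+(D+2)^2\le R_2,$$
where $R_2=R_1+2D^2+Cd$.

The $\lambda$-integral that contributes to $V(R_2)$ is thus at least $d^{-2d}e^{g-2}\,\mathrm{Vol}\,\Lambda\cdot\sup e^{S(\lambda)}$, where the supremum runs over all $\lambda$ as above. The $\lambda$-integral that contributes to $w(A)$ is at most $\mathrm{Vol}\,\Lambda\cdot\sup e^{S(\lambda)}$. Average over $X$ and $U$, and apply (3). ∎

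To describe the lower half of a spectrum, put
$$m=\lfloor d/2\rfloor,\qquad h=\lambda_m,\qquad s=h/\sqrt d,\qquad b^2=\sum_{i\le m}(\lambda_i-\bar\lambda)^2,$$
where $\bar\lambda$ is the mean of $\lambda_1,\dots,\lambda_m$. Note that $b\le sd$.

**Lemma 5.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $\lambda\in\Lambda$ and $v\in[0,\infty)^d$ be such that $\lambda-2v$ is nonnegative and nondecreasing. Put $p=\sum_iv_i$, and suppose that $b\sqrt d\le4\eta p$. Then some $\tilde\lambda\in\Lambda$ has $|\tilde\lambda-\lambda|\le3|v|$ and $S(\tilde\lambda)\ge S(\lambda)+d^2$.*

*Proof.* Take $\tilde\lambda_i=\lambda_i-v_i+2pi/(d(d+1))$. The displacement is at most $|v|+2p/\sqrt d\le3|v|$. For $i<j$,
$$\tilde\lambda_j-\tilde\lambda_i\ge\max\{(\lambda_j-\lambda_i)/2,\ p(j-i)/d^2\}.$$

Over the pairs $i<j\le m$, the geometric mean of $j-i$ is at least $cd$. The geometric mean of $\lambda_j-\lambda_i$ over these pairs is at most its quadratic mean, which is $b\sqrt{2/(m-1)}$. Use the second lower bound on the gaps for these pairs, and the first for all others. This gives
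$$S(\tilde\lambda)-S(\lambda)\ge m(m-1)\log\frac{cp}{b\sqrt d}-d^2\log2,$$
with $c$ absolute. The right-hand side exceeds $d^2$ when $\eta$ is small. ∎

The last lemma rotates eigenvectors and leaves the spectrum fixed.

**Lemma 6.** *There is $c_1>0$ such that, for $b_0^2\ge8L^2d$, the set $A=\{\theta\in K: b_0\le b\le2b_0,\ \eta sd\le b\le d\}$ satisfies*
$$w(A)\le2e^{-(c_1-20\kappa)b_0^2}\,V_1 .$$

*Proof.* Fix $X$ and $\theta\in A$. Write $\theta=\bar\theta+B$, where $\bar\theta$ has the lowest $m$ eigenvalues replaced by their mean. Then $B$ is traceless, $|B|=b$, and $\|B\|_\infty\le h\le b/(\eta\sqrt d)$.

Let $W\in U(m)$ be Haar distributed, acting on the span of the lowest $m$ eigenvectors. Put
$$B_W=WBW^\dagger,\qquad\theta_W=\bar\theta+B_W,\qquad F(W)=\langle\Sigma^{-1}(X-\bar\theta),B_W\rangle .$$
The function $F$ has mean zero.

Suppose that $\theta_W\in\mathcal C^*(X)$. Since $B_W$ is diagonal in the eigenbasis of $\theta_W$, test (T2) gives
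$$|\langle\Sigma^{-1}(X-\theta_W),B_W\rangle|\le\sqrt{2d}\,b\le b^2/(2L) .$$
Together with (T1), this implies
$$F(W)\ge b^2/(2L),\qquad\|X-\bar\theta\|_\Sigma^2\le R_1+2b^2\le4d^2 .$$

So if any $W$ is accepted, then $F$ is $(4b\sqrt d/\eta)$-Lipschitz. By (F4), each of the events $F\ge b^2/(2L)$ and $F\le-b^2$ then has probability at most $e^{-c_1b^2}\le1/2$. Whenever $F(W)>-b^2$,
$$\|X-\theta_W\|_\Sigma^2=\|X-\bar\theta\|_\Sigma^2-2F(W)+\|B_W\|_\Sigma^2\le R_1+5b^2 .$$
We conclude that
$$\mathbb P_W(\theta_W\in\mathcal C^*(X))\le2e^{-c_1b_0^2}\,\mathbb P_W\big(\|X-\theta_W\|_\Sigma^2\le R_1+20b_0^2\big).$$
This also holds trivially if no $W$ is accepted.

By (F1), the random rotation preserves the volume measure on $A$. Integrate over $\theta$, average over $X$, and apply (3). ∎

### B.3. The volume bound

Put $\mu=\sqrt\Gamma/d$. The three terms in the definition of $\Gamma$, together with $h\le2T/d$, give
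$$\mu d^{3/2}\le T,\qquad\mu^5d\le1,\qquad s\mu\le2. \tag{5}$$
Fix $s_0=\min\{1/5,\ 2^{-10}c_1/40\}$.

Call a set $A$ *negligible* if $w(A)\le e^{-c\Gamma}V_1$. The following four cases cover all candidates $\theta\in K$. We show that each of them is negligible.

**Case 1: $\kappa\ge2^{10}\max\{s,\eta\mu\}$.** Here $\kappa^2N\ge c\Gamma$. The candidates with $\|\theta-\theta_0\|_\Sigma^2\le\kappa N/16$ are negligible by (4).

For the others, apply Lemma 3 with $\xi=\kappa/16$ and $k=m$. Its hypotheses hold because $\lambda_m\le2^{-10}\kappa\sqrt d\le\xi\sqrt m/32$ and $\xi m\ge c\sqrt\Gamma$. Integrating its conclusion over $\theta$ shows that these candidates are negligible too.

**Case 2: $s\le\eta\mu$ and $\kappa<2^{10}\eta\mu$.** Let $p=\mu d^{3/2}/2$, which is at most $T/2$ by (5). Lemma 5 applies with $v=(p/T)\lambda$, and $|v|\le p$.

Move only the fraction $t=10^{-4}\mu^2$ of the way from $\lambda$ to the resulting $\tilde\lambda$. By concavity of $S$, Lemma 4 applies with $g=td^2=10^{-4}\Gamma$ and $D=3tp$. By (5),
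$$2\kappa D^2\le4608\,t^2\mu^3d^3=4608\cdot10^{-8}\,\Gamma\,\mu^5d\le g/2 .$$
Hence this case is negligible.

**Case 3: $\eta\mu<s<s_0$ and $\kappa<2^{10}s$.** Suppose first that $b<\eta sd$. Take $v_i=\min\{\lambda_i,h\}/2$. Then $p\ge hd/4$ and $|v|\le s_0d/2$. Lemmas 5 and 4 apply with $g=d^2$ and $2\kappa D^2\le9s_0^2d^2\le d^2/2$. These candidates are negligible.

Otherwise $\eta^2\sqrt\Gamma\le\eta sd\le b\le d$. Split this range of $b$ into $O(\log d)$ dyadic intervals, and apply Lemma 6 to each. Since $20\kappa\le c_1/2$, these candidates are negligible as well.

**Case 4: $s\ge s_0$.** We split this case into three parts.

*(a) Candidates close to $\theta_0$.* We claim that, for a small constant $\xi\in(0,1]$, the candidates with $\|\theta-\theta_0\|_\Sigma^2\le\xi N$ are negligible. We may assume that some $\theta_1\in K$ has $s\ge s_0$ and $\|\theta_1-\theta_0\|_\Sigma^2\le N$.

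Let $P$ project onto the top $d-m$ eigenvectors of $\theta_1$, and put
$$\theta_2=\theta_1-s_0\sqrt d\,\Big(P-\frac{d-m}{d}\,\mathbb 1\Big).$$
Then $\theta_2\in K$ and $\theta_2\ge\frac12s_0\sqrt d\,\mathbb 1$. For every traceless $H$ with $\|H\|_\infty\le\frac12s_0\sqrt d$, the matrix $\theta_2+H$ lies in $K$ and within $\|\cdot\|_\Sigma$-distance $2d$ of $\theta_0$.

The standard Gaussian density is at most $(2\pi)^{-N/2}$, so (F5) shows that these $H$ fill a volume of at least $(s_0/6)^N$. By (F6), $V_1\ge e^{-CN}$, with $C$ independent of $\xi$.

On the other hand, the ellipsoid $\|\theta-\theta_0\|_\Sigma^2\le\xi N$ has volume at most $(2\pi eL\xi)^{N/2}$. This is at most $e^{-N}V_1$ for small $\xi$, which proves the claim. Fix such a $\xi$, and put
$$\gamma=\xi/32,\qquad k_0=\lceil\gamma\sqrt\Gamma/1000\rceil .$$

*(b) Remaining candidates with $\lambda_k\le\gamma\sqrt k$ for some $k\ge k_0$.* These are negligible by Lemma 3.

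*(c) Candidates with $\lambda_k>\gamma\sqrt k$ for all $k\ge k_0$.* Put $\ell=\gamma\sqrt{k_0}$. Since $k_0\le m$, we have $\ell\le h$. With $t=\mu^2/400$, define
$$\tilde\lambda_i=\lambda_i+t\min\{\lambda_i,h\}-t\beta h\min\{\lambda_i/\ell,1\},$$
where $\beta$ is chosen to preserve the sum. Because $\ell\le h$, we have $\beta\in[0,1]$.

By (5), $th/\ell=O(\sqrt\mu)\le1/2$. Thus $\lambda_i\mapsto\tilde\lambda_i$ is an increasing map that fixes $0$, and $\tilde\lambda\in\Lambda$.

For $i<j$, the gap $\lambda_j-\lambda_i$ is multiplied by $1+x_{ij}-y_{ij}$. Here $x_{ij}\in[0,1]$ and $y_{ij}\in[0,1/2]$ come from the two correction terms. They have the following properties:

- $x_{ij}=t$ if $j\le m$;
- $y_{ij}=0$ if $i\ge k_0$;
- $y_{ij}\le th/\max\{\lambda_j,\ell\}\le th/(\gamma\sqrt j)$, by concavity of $x\mapsto\min\{x/\ell,1\}$.

In these ranges $\log(1+x-y)\ge x/2-2y$. Using $k_0\le\gamma\mu d/500$ and (5), we find
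$$S(\tilde\lambda)-S(\lambda)\ge\frac{tm(m-1)}2-\frac{8thk_0\sqrt d}{\gamma}\ge(0.12-0.016\,s\mu)\,td^2\ge\frac{td^2}{12}=\frac{\Gamma}{4800}.$$
The displacement is at most $th\sqrt d=tsd\le D$, where $D=\sqrt\Gamma/200$. Hence $2\kappa D^2\le\Gamma/10^4$, and Lemma 4 shows that these candidates are negligible.

None of the constants depends on $\theta_0$. Adding up the cases gives $w(K)\le e^{-c\Gamma}V_1$, which proves Theorem 1. ∎

### B.4. Proof of Corollary 1

By Lemma 2 and (F2), $V(R_{\alpha'})\ge e^{-O(d)}V(R_\alpha)$, where the constant now also depends on $\alpha'$. Since $d=o(\Gamma)$, this proves (a).

A likelihood-ratio region with threshold $R$ is
$$\Big\{\theta\in K:\|X-\theta\|_\Sigma^2-\min_{\theta'\in K}\|X-\theta'\|_\Sigma^2\le R\Big\}.$$
It contains the truncated ellipsoid of squared radius $R$.

Let $n\ge9Ld^3$, and take the true state to be maximally mixed. By (F5), $X\in K$ with probability at least $1-e^{-cd}$. Coverage $\alpha$ therefore requires $\mathbb P(\chi_N^2\le R)\ge\alpha-e^{-cd}$, and so $R\ge R_{\alpha/2}$. Now (b) follows from (a). ∎

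## Appendix C. Proof of Theorem 2

Let $\mathcal C$ have coverage $\alpha$. We treat three ranges of $n$.

### C.1. The range $n<4d^{13/5}$

Here $n/d\le4\Gamma$. Take $\theta_0=(T/d)\mathbb 1$. By (F1) and Markov's inequality, at least half of $K$ satisfies $|\theta-\theta_0|^2\le|\theta|^2\le4n/d$. By (F6),
$$\overline V(\mathcal C,\theta_0)\ge\tfrac12\alpha^2e^{-4n/d}\,\mathrm{Vol}\,K\ge e^{-C\Gamma}\,\overline V(\mathcal C^\cap,\theta_0).$$

### C.2. The range $4d^{13/5}\le n\le d^{17/5}$

Here $\Gamma=d^{8/5}$. Put $a=d^{13/10}$, so that $a\le T/2$. Choose the true state and parametrize the candidates as
$$\theta_0=\begin{pmatrix}T-a&0\\0&\frac a{d-1}\mathbb 1\end{pmatrix},\qquad\theta=\begin{pmatrix}T-\operatorname{tr}H&z^\dagger\\z&H\end{pmatrix}.$$

The volume is a constant multiple of $\mathrm dz\,\mathrm dH$. We drop the constant, since it cancels in the ratio. With $M=(d-1)^2$, homogeneity shows that $\{H\ge0:\operatorname{tr}H\le x\}$ has volume $\omega x^M$ for some $\omega>0$.

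*The truncated ellipsoid is small.* Let $t=d^{-1/5}$. The Laplace transform of the noncentral $\chi^2$ law gives
$$\begin{aligned}\mathbb P(\|X-\theta\|_\Sigma^2\le R_\alpha)&\le e^{tR_\alpha}(1+2t)^{-N/2}\exp\Big(-\frac{t\|\theta-\theta_0\|_\Sigma^2}{1+2t}\Big)\\&\le\exp\Big(C\Gamma-\frac{t|\theta-\theta_0|^2}{2L}\Big),\end{aligned}$$
because $t(R_\alpha-N)+t^2N=O(d^{8/5})$.

Put $y=\operatorname{tr}H-a$. Then $|\theta-\theta_0|^2\ge y^2+|z|^2$ and $(a+y)^{M-1}\le a^{M-1}e^{(M-1)y/a}$. Every $\theta\in K$ has $H\ge0$, so
$$\overline V(\mathcal C^\cap,\theta_0)\le e^{C\Gamma}M\omega a^{M-1}\iint\exp\Big(\frac{(M-1)y}a-\frac{t(y^2+|z|^2)}{2L}\Big)\,\mathrm dy\,\mathrm dz .$$
The Gaussian integral is at most $\exp\big(LM^2/(2ta^2)+O(d\log d)\big)$, and $M^2/(ta^2)\le d^{8/5}$. Therefore
$$\overline V(\mathcal C^\cap,\theta_0)\le e^{C\Gamma}\,\omega a^{M-1}. \tag{6}$$

*No region is much smaller.* Consider the candidates with $|z|\le1$ and $H=H_0+\mathbb 1/d$, where
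$$H_0\ge0,\qquad a-1\le\operatorname{tr}H_0\le a,\qquad|H_0|^2\le4a^2/(d-1).$$
They lie in $K$, because $z^\dagger H^{-1}z\le d\le T-\operatorname{tr}H$. They satisfy $|\theta-\theta_0|^2=O(a^2/d)=O(\Gamma)$.

The first two conditions on $H_0$ define a set of volume at least $\omega a^{M-1}$. By (F1) in dimension $d-1$, the third condition keeps at least half of it. The ball $|z|\le1$ has volume $e^{-O(d\log d)}$. Hence (F6) gives
$$\overline V(\mathcal C,\theta_0)\ge e^{-C\Gamma}\,\omega a^{M-1}.$$
Comparison with (6) proves the claim in this range.

### C.3. The range $n>d^{17/5}$

Here $\Gamma=d^5/n$. Let $V_*=\sup_{\theta_0\in K}\overline V(\mathcal C,\theta_0)$. Draw the true parameter at random as
$$\theta_0=(T/d)\mathbb 1+\sqrt\tau\,Z',\qquad\tau=\frac n{9Ld^3},$$
where $Z'$ is an independent copy of the noise. By (F5), $\theta_0\in K$ with probability at least $1/2$.

For each $\theta_0\in K$, coverage and Markov's inequality give
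$$\mathbb P_{\theta_0}\big(\theta_0\in\mathcal C(X),\ \mathrm{Vol}\,\mathcal C(X)\le2V_*/\alpha\big)\ge\alpha/2 .$$
This event thus has total probability at least $\alpha/4$.

Given $X$, the parameter $\theta_0$ is Gaussian with covariance $\frac\tau{1+\tau}\Sigma$. Among sets of a given volume, the ellipsoids of highest density carry the most posterior mass. Let $\Omega$ be the volume of the untruncated ellipsoid $\{H:\|H\|_\Sigma^2\le R_\alpha\}$. It follows that
$$\frac{2V_*}\alpha\ge\Big(\frac\tau{1+\tau}\cdot\frac{R_{\alpha/4}}{R_\alpha}\Big)^{N/2}\Omega\ge e^{-N/(2\tau)-O(d)}\,\Omega\ge e^{-C\Gamma}\,\Omega .$$

Finally, $\overline V(\mathcal C^\cap,\theta_0)\le\Omega$ at every state. Any $\theta_0\in K$ with $\overline V(\mathcal C,\theta_0)\ge V_*/2$ therefore has the required property. ∎
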